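# The sample size needed for normal discrimination under heavy class-conditional classification noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two $p$-variate normal populations with an unknown common covariance matrix are to be separated, using training labels that are correct with unknown probabilities $\theta_0$ and $\theta_1$. When $\vartheta=\theta_0+\theta_1-1$ is small, normal discriminant analysis and logistic regression need of order $p/\vartheta^2$ observations. We show that the inverse-square law is not intrinsic to this problem. There is an explicit critical size $n_*$, of order $p/\vartheta$ for unequal priors and $p/\vartheta^{4/3}$ for equal priors. From $(1+\varepsilon)n_*$ observations onward, a polynomial-time rule that knows none of the parameters has excess error $O_P(p/n)$, the order available with clean labels. With $(1-\varepsilon)n_*$ observations, every polynomial in the data, up to a degree that grows as a power of $p$, is asymptotically uncorrelated with the class of a new observation. The two bounds match, constant included, until $n_*$ reaches the size at which efficient methods can do without labels.

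*Keywords:* Class noise; Misclassification rate; Relative efficiency; Low-degree polynomials

## 1. Introduction

Training labels often come from a screening test, a proxy variable or an unreliable annotator. If the chance of a wrong label depends only on the true class, one speaks of class-conditional classification noise (CCC-Noise). An analyst with such data needs to know how many additional observations the noise will cost, and which classifier keeps that cost lowest.

The classical setting is that of two normal populations with a common covariance matrix. Efron [1] compared normal discriminant analysis (NDA) with logistic regression (LR) for clean labels. Michalek and Tripathi [2] and Krishnan [3] allowed for mislabeling. Bi and Jeske [4], whose paper is our starting point, found the limiting distributions of both error rates under CCC-Noise in fixed dimension. Their calculations indicate that LR gains on NDA as the noise grows, and they hoped that such comparisons would guide the design of noise-tolerant methods. Cannings et al. [5] showed that NDA is generally inconsistent under label noise, and El Firdoussi and Seddik [6] analyzed corrected ridge classifiers in high dimension. These papers do not determine what the best practicable classifier can do.

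Let $\vartheta$ be the sum of the two correct labeling rates minus one. The standard price of label noise is a factor $\vartheta^{-2}$ in sample size [7]. One may instead discard the labels and cluster. For a balanced mixture with unknown covariance, Davis et al. [8] gave an efficient method that uses about $p^2$ observations and conjectured that this order is necessary. Self-training [8,9] improves a classifier whose accuracy is already bounded away from chance, but obtaining one from the labels again costs $p/\vartheta^2$. For sparse means and known covariance, Yi et al. [10] found that the best statistical query test is essentially the better of a supervised and an unsupervised test.

We show that in the classical model the two sources of information together do much better than either alone, and we find the exact threshold. Write $\pi_0,\pi_1$ for the priors, $\Delta$ for the Mahalanobis distance, and $r^2=\pi_0\pi_1\Delta^2/(1+\pi_0\pi_1\Delta^2)$. As $\vartheta\to0$, the threshold is

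$$
n_*\sim\frac{p}{2\sqrt2\,|\pi_0-\pi_1|\,r^4\,\vartheta}\quad(\pi_0\ne\pi_1),\qquad\quad
n_*\sim\Big(\frac29\Big)^{1/3}\frac{p}{r^4\,\vartheta^{4/3}}\quad(\pi_0=\pi_1).\tag{1}
$$

Just above $n_*$, a polynomial-time rule attains the Bayes error, while NDA and LR are no better than guessing the larger class. Just below $n_*$, all polynomials of low degree fail.

The underlying mechanism has precedents. Montanari and Richard [11] showed that side information can start an iteration for tensor PCA. Bardone and Goldt [12] showed that low-order correlations accelerate learning from higher cumulants. Azar and Nadler [13] proved a benefit of combining labeled and unlabeled data in a sparse model.

Our lower bound is in the low-degree estimation framework of Schramm and Wein [14], in which sharp results have recently been obtained [15–19]. Those results concern additive Gaussian noise or random graphs. Here the noise covariance itself depends on the unknown direction. We use a different argument, an induction based on integration by parts on the sphere, which requires no enumeration of graphs.

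Section 2 sets up the model. Section 3 gives the two halves of the threshold theorem. Section 4 compares the threshold with NDA, LR and exhaustive search, and Section 5 summarizes. The longer proofs are in the appendices.

## 2. Normal discrimination under heavy CCC-Noise

Let $P(Y=y)=\pi_y$ and $X\mid Y=y\sim N_p(\mu_y,\Sigma)$ for $y=0,1$, and put $\Delta^2=(\mu_1-\mu_0)'\Sigma^{-1}(\mu_1-\mu_0)$. Given $(X,Y)$, the recorded label $\tilde Y$ equals $Y$ with probability $\theta_Y$. We observe $n$ independent copies of $(X,\tilde Y)$. The error rate ER of a rule is the probability, given these data, that it misses the true class of a new observation. The Bayes error is $\mathrm{ER}^*$.

We assume $\theta_0,\theta_1\ge1/2$, as in [4], and $\vartheta=\theta_0+\theta_1-1>0$. We also assume $\pi_0,\pi_1\ge c_0$ and $c_0\le\Delta\le1/c_0$ for a fixed $c_0>0$. Subject to this, all parameters may vary with $p$. Limits are taken as $p\to\infty$. The constants $c,C$ may depend on $c_0$ and on a fixed $\varepsilon\in(0,1/2)$.

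Let $S$ and $T$ be $Y$ and $\tilde Y$ standardized to mean zero and variance one, and let $\rho=E[ST]$. Since $|P(\tilde Y=1)-1/2|\le\vartheta$, as $\vartheta\to0$ we have

$$
\rho\sim2\sqrt{\pi_0\pi_1}\,\vartheta,\qquad T^2=1+O(\rho),\qquad E[S\mid T]=\rho T.\tag{2}
$$

An affine map gives $X$ mean zero and identity covariance. In these coordinates

$$
X=Mu+\Gamma_uG,\qquad M=rS,\qquad\Gamma_u=(I-r^2uu')^{1/2},\tag{3}
$$

where $u$ is a unit vector and $G\sim N_p(0,I)$ is independent of $(S,T)$. The rules we analyze are affine equivariant, so we work with (3). Let $s_0<s_1$ be the two values of $M$. The score $Z=u'X$ satisfies $E[ZT]=\rho r$, and its third and fourth cumulants are those of $M$:

$$
\kappa_3=r^3\gamma,\qquad\kappa_4=r^4(\gamma^2-2),\qquad\gamma=(\pi_0-\pi_1)/\sqrt{\pi_0\pi_1}.\tag{4}
$$

Thus $\kappa_3^2+\kappa_4^2\ge c$.

Write $m(v)=u'v/\|v\|$. For a unit vector $v$ with $m(v)=m$, the rule that chooses class 1 when $v'X>z$ has error rate

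$$
\mathrm{ER}(z,m)=\pi_0\Phi\Big(\frac{ms_0-z}{\sqrt{1-r^2m^2}}\Big)+\pi_1\Phi\Big(\frac{z-ms_1}{\sqrt{1-r^2m^2}}\Big).\tag{5}
$$

This is at least $\min(\pi_0,\pi_1)-C|m|$ for every $z$. The Bayes rule has $m=1$ and a cut-off $z_0(r,\gamma)$ that is smooth in $(r,\gamma)$.

We use two standard facts about a sample of size $N\ge p$ from (3); see [20, Sections 4.6 and 8.3].

- **(F1)** With probability at least $1-Ce^{-p}$, the sample mean and covariance satisfy $\|\bar x\|+\|\hat\Sigma-I\|_{\rm op}\le C\sqrt{p/N}$.
- **(F2)** The empirical probabilities of half-spaces are uniformly within $O_P(\sqrt{p/N})$ of the true ones.

## 3. The critical sample size

Define

$$
F(q)=\rho^2r^2+\frac{\kappa_3^2}{2}q^2+\frac{\kappa_4^2}{6}q^3,\qquad n_*=p\,\max_{q>0}\frac{q}{F(q)}.\tag{6}
$$

The three terms of $F$ are the contributions of the labels, the skewness and the kurtosis. Refitting will turn a small squared correlation $q$ with $u$ into $(n/p)F(q)$. This map has no fixed point exactly when $n>n_*$.

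**Lemma 1.** *The maximum in (6) is attained at a unique $q_*$. If $\rho\to0$, then $q_*\to0$ and*

$$
F(q_*)\asymp\rho^2,\qquad n_*\asymp pq_*/\rho^2,\qquad p/n_*\le Cq_*,\qquad\max_{k=2,3}\kappa_{k+1}^2q_*^k\asymp\rho^2 .
$$

*For fixed priors (1) holds, with $q_*\asymp\vartheta$ if $\pi_0\ne\pi_1$ and $q_*\asymp\vartheta^{2/3}$ if $\pi_0=\pi_1$.*

**Proof.** The function $F(q)-qF'(q)=\rho^2r^2-\kappa_3^2q^2/2-\kappa_4^2q^3/3$ is strictly decreasing, and $q_*$ is its root. Hence $\frac32\rho^2r^2\le F(q_*)\le2\rho^2r^2$ and $c\rho\le q_*\le C\rho^{2/3}$. The displayed relations follow.

For unequal priors, $q_*\sim\sqrt2\rho r/|\kappa_3|$ and $F(q_*)\sim2\rho^2r^2$. For equal priors, $q_*^3=3\rho^2/(4r^6)$ and $F(q_*)=\frac32\rho^2r^2$. Now use (2) and (4). □

### 3.1. Error rate above the critical size

The NDA slope is proportional to the least squares slope of $\tilde Y$ on $X$. Our rule repeats this regression with recoded responses. All regressions include an intercept. Let $\mathrm{He}_2(y)=y^2-1$ and $\mathrm{He}_3(y)=y^3-3y$, applied entrywise to vectors.

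For a sample of size $N$, put $\alpha=N/p$. Let $H$ be the projection onto the centered columns of the design matrix, and let $\hat T$ be the empirically standardized label vector. Start from $q_0=0$ and $y_0=0$, and set

$$
\begin{aligned}
g_t&=\text{the centered version of }\ F(q_t)^{-1/2}\Big\{\rho r\,\hat T+\frac{\kappa_3q_t}{2}\mathrm{He}_2(y_t)+\frac{\kappa_4q_t^{3/2}}{6}\mathrm{He}_3(y_t)\Big\},\\
y_{t+1}&=\text{the standardized version of }\ (H-\alpha^{-1}I)g_t,\qquad\qquad q_{t+1}=\alpha F(q_t).
\end{aligned}\tag{7}
$$

Let $v_t$ be the least squares slope of $g_t$. Subtracting $\alpha^{-1}g_t$ removes the influence of each response on its own fitted value, as in approximate message passing [21,22]. The usual limit theorems for such iterations do not suffice here, because $\alpha\to\infty$ and the correlations to be tracked tend to zero.

**Lemma 2.** *Suppose that $\rho\to0$, $pq_*\to\infty$ and $n_*\le N\le3n_*$. For each fixed $t$, with probability tending to one,*

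$$
m(v_t)\ge\tfrac12\sqrt{q_{t+1}}-C\sqrt{q_*},
$$

*where $C$ does not depend on $t$. This remains true if (7) is run with each $a\in\{\rho r,\kappa_3,\kappa_4\}$ replaced by a number $a(1+o(1))+O(1/N)$.*

**Proof.** See Appendix A. □

Once the correlation is well above $\sqrt{q_*}$, small fresh batches suffice. We then use the fixed-point update of independent component analysis [23]. Given a vector $v$, an index $k\in\{2,3\}$ and an independent batch of size $N$, let $\hat y$ be the standardized vector of scores $v'x_i$. Let $v^+$ be the least squares slope of $\mathrm{He}_k(\hat y)$.

**Lemma 3.** *Let $\lambda\ge1$ and $\delta=\lambda\sqrt{p/N}\le c$. Put $b=\kappa_{k+1}m(v)^k$. With probability at least $1-C\lambda^{-2}-Ce^{-p}$,*

$$
\|v^+-bu\|\le C\delta,\qquad|m(v^+)|\ge\frac{|b|}{|b|+C\delta}-p^{-1/2}-C\sqrt{p/N}.
$$

**Proof.** Take $\|v\|=1$ and $y=v'X$. The vector $E[X\,\mathrm{He}_k(y)]$ is the joint cumulant of $X$ and $k$ copies of $y$, so it equals $bu$.

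By Chebyshev's inequality, the following holds for $0\le l\le3$ outside an event of probability $C\lambda^{-2}$. The sample means of $y^l$ and $Zy^l$ are within $\lambda N^{-1/2}$ of their expectations, and the sample mean of $Xy^l$ is within $\delta$ of its expectation. In that case $\mathrm{He}_k(\hat y)-\mathrm{He}_k(y)$ is a polynomial in $y$ of degree at most three, with coefficients $O(\lambda N^{-1/2})$.

Since $\|E[Xy^l]\|\le C$, the sample covariance $\hat c$ of $X$ with $\mathrm{He}_k(\hat y)$ satisfies

$$
\|\hat c-bu\|\le C\delta,\qquad|u'\hat c-b|\le C\delta p^{-1/2}.
$$

Finally $v^+=\hat\Sigma^{-1}\hat c$, and (F1) gives both claims. □

We call the following rule *iterated discriminant analysis* (IDA). Split the data into a main block of size $n_1=\lfloor(1-\varepsilon/4)n\rfloor$ and four small blocks of size $n_2=\lfloor\varepsilon n/16\rfloor$. Let $\mathcal G$ consist of zero and those numbers $\pm(1+1/\log n)^j$, $j\in\mathbb Z$, whose modulus lies in $[1/n,n]$.

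1. Run (7) on the first $\lfloor2^{-j}n_1\rfloor$ observations of the main block, for each $j\ge0$ for which this number exceeds $p+1$. Do so for every guess of $(\rho r,\kappa_3,\kappa_4)$ in $\mathcal G^3$ with positive first entry. Continue while $t\le\log n$, $q_t\le1$ and the iteration is defined. Put all the slopes in a list.
2. Cut the first small block into batches of sizes $N_j=\lfloor2^{-j-1}n_2\rfloor$, $j\ge0$, keeping those larger than $p+1$. For each listed vector and each $k\in\{2,3\}$, apply $v\mapsto v^+$ on the successive batches. Add all iterates to the list.
3. On the second small block, choose the listed $v$ and the $k\in\{2,3\}$ for which the standardized scores have the largest absolute sample cumulant of order $k+1$. Apply $v\mapsto v^+$ once on the third small block.
4. On the last block, standardize the resulting score and choose its sign so that it has positive covariance with the labels. Estimate $(r,\gamma)$ by solving (4) with its sample cumulants. Use the cut-off $z_0(\hat r,\hat\gamma)$, or zero if there is no admissible solution.

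The rule depends only on $\varepsilon$ and uses $np^2(\log n)^{O(1)}$ arithmetic operations.

**Theorem 1.** *Suppose that $\rho\to0$, $pq_*\to\infty$ and $n\ge(1+\varepsilon)n_*$. Then IDA satisfies*

$$
\mathrm{ER}-\mathrm{ER}^*=O_P(p/n)=o_P(1).
$$

**Proof.** One of the subsamples in Step 1 has $(1+\varepsilon/2)n_*\le N\le3n_*$, and one of the guesses has the accuracy required by Lemma 2. For this $N$ we have $q_1\asymp q_*$, and (6) gives $q_{t+1}\ge(1+\varepsilon/2)q_t$. So for every fixed $K$, with probability tending to one, a specified iterate $v^{(0)}$ in the list has $m(v^{(0)})^2\ge Kq_*$.

Choose $k$ with $\kappa_{k+1}^2q_*^k\ge c\rho^2$, and let $v^{(j)}$ be the corresponding iterates in Step 2. Fix $\lambda\ge1$, take $K\ge1$ large in terms of $\lambda$, and put $x_j=4^jKq_*$ and $\lambda_j=2^{j/4}\lambda$. Suppose that $m(v^{(j)})^2\ge x_j$ and $x_j\le1/64$. By Lemma 1, the quantities in Lemma 3 satisfy

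$$
\frac p{N_j}\le C2^jq_*\le\frac{Cx_j}K,\qquad\delta^2\le C\lambda^2q_*^{1/4}\to0,\qquad
\frac{b^2}{\delta^2}\ge c\rho^2\Big(\frac{x_j}{q_*}\Big)^2\frac{2^{-3j/2}q_*}{\lambda^2\rho^2}\ge\frac{cKx_j}{\lambda^2}.
$$

Also $1/p\le x_j$. For large $K$, Lemma 3 therefore gives

$$
|m(v^{(j+1)})|\ge4\sqrt{x_j}-\sqrt{x_j}-\sqrt{x_j}=\sqrt{x_{j+1}}.
$$

There are $O(\log p)$ such steps, with total failure probability at most $C\lambda^{-2}+o(1)$. Since $\lambda$ is arbitrary, the list contains a vector with $|m|\ge1/8$ with probability tending to one.

The cumulant estimated in Step 3 is $\kappa_{k+1}m(v)^{k+1}$. The list has $(\log n)^{O(1)}$ members, so Chebyshev's inequality and a union bound make these estimates uniformly consistent. The selected pair thus has $|\kappa_{k+1}m(v)^k|\ge c$ with probability tending to one. By Lemma 3, its update has $1-m^2=O_P(p/n)$.

In Step 4 the covariance of the score with $T$ is $\rho rm$, and it is estimated with error $O_P(n^{-1/2})$. As $n\rho^2\ge cpq_*\to\infty$, the sign is correct with probability tending to one.

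The map $(r,\gamma)\mapsto(\kappa_3,\kappa_4)$ is injective, because $\kappa_4=\kappa_3^2/r^2-2r^4$ is decreasing in $r$ for given $\kappa_3$. Its Jacobian is $r^6(2\gamma^2+8)>0$. The fitted cut-off is therefore $z_0+O_P(n^{-1/2}+p/n)$ on the scale of (5). The function (5) is smooth, and its derivative in $z$ vanishes at $(z_0,1)$. Hence

$$
\mathrm{ER}(z,m)-\mathrm{ER}^*\le C\{(z-z_0)^2+1-m\}=O_P(p/n).\qquad\square
$$

### 3.2. Failure of polynomial rules below the critical size

Now let $u$ in (3) be uniform on the unit sphere, and let $r$, the priors and the noise rates be known. Let $x_0$ be a new observation with true class $Y_0$. A *polynomial* means a polynomial in the coordinates of $x_0,\dots,x_n$ whose coefficients are arbitrary functions of the recorded labels. It has *order* $\ell$ if its values lie in $(\mathbb R^p)^{\otimes\ell}$. Tensors carry the Euclidean norm.

Condition on the recorded labels, which are independent of $u$. Let $\varpi_i$ be the conditional law of $M_i$, so that $\varpi_0$ is the prior law. By (2), the two weights of $\varpi_i$ are $\pi_y+O(\rho)$. We take $\rho$ small enough that they exceed $c_0/2$.

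Put $J=[s_0,s_1]$. There is a constant $C_1$ such that, for all $s\in J$, the density of $N(su,\Gamma_u^2)$ is at most $C_1$ times that of its $\varpi_i$-mixture. For $u'x\notin J$ this follows by comparison with the nearer endpoint, and for $u'x\in J$ by compactness.

A *state* is a vector $\zeta\in(J\cup\{*\})^{n+1}$. Under $E_{u,\zeta}$ the rows $x_i=M_iu+\Gamma_uG_i$ are independent. Row $i$ is *free* if $\zeta_i=*$, and then $M_i\sim\varpi_i$. Otherwise it is *pinned*, and $M_i=\zeta_i$. Write $I(\zeta)$ for the set of pinned rows and $\bar E_\zeta$ for the average of $E_{u,\zeta}$ over $u$. The state $*$ in which every row is free is the true model.

For an integer $L\ge1$ and $\eta\in(0,1/2)$, put

$$
\tau=\Big(1+\frac{r^2}{1-r^2}\sqrt{L/p}\Big)^{-1},\qquad\nu_i(ds)=(1-\eta)\varpi_i(ds)+\frac{\eta}{C_1|J|}\,ds\quad\text{on }J.
$$

Given a state $\zeta$, define a measure $\omega_i$ on pairs $(d_i,\xi_i)\in\{0,1,\dots\}\times(J\cup\{*\})$ as follows.

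- For a free row, $\omega_i$ has mass one at $(0,*)$ and equals $(\tau^d/d!)\,\nu_i$ on $\{d\}\times J$ for each $d\ge1$.
- For a pinned row, $\omega_i$ has mass $(\eta\tau)^d/d!$ at $(d,\zeta_i)$ for each $d\ge0$.

Let $\nabla^{\mathbf d}f$ be the tensor of derivatives of $f$ of order $d_i$ in each $x_i$, and set

$$
\|f\|_\zeta^2=\int\big\|\bar E_\xi\nabla^{\mathbf d}f\big\|^2\prod_{i=0}^nd\omega_i(d_i,\xi_i).\tag{8}
$$

**Lemma 4.** *If $\deg f\le L$, then $\|f\|_*^2\le\bar E_*\|f\|^2$.*

**Proof.** See Appendix B. □

**Lemma 5.** *There are $\eta,c>0$, depending only on $\varepsilon$ and $c_0$, with the following property. Suppose that $\rho\le c$, $0<q\le c$, $L\le cpq^2$ and $nF(q)\le(1-\varepsilon)pq$. Then*

$$
\big|\bar E_\zeta\langle f,u^{\otimes\ell}\rangle\big|\le q^{\ell/2}\|f\|_\zeta\tag{9}
$$

*for every state $\zeta$ and every polynomial $f$ of order $\ell$ with $\ell+|I(\zeta)|+2\deg f\le L$.*

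**Proof.** See Appendix C. □

**Theorem 2.** *There are $c,C>0$ such that the following holds. Suppose that $\rho\le c$, $0<q\le c$, $1\le D\le cpq^2$ and $nF(q)\le(1-\varepsilon)pq$. Then every polynomial $f$ of degree at most $D$ and order $\ell\le D$ satisfies*

$$
\big|E\langle f,u^{\otimes\ell}\rangle\big|\le q^{\ell/2}\big(E\|f\|^2\big)^{1/2},\tag{10}
$$

*and every nonconstant real polynomial of degree at most $D$ satisfies*

$$
|\mathrm{Corr}(f,Y_0)|\le C\sqrt q.\tag{11}
$$

*In particular, if $\rho\to0$ and $n\le(1-\varepsilon)n_*$, every polynomial of degree at most $cpq_*^2$ has correlation $O(\sqrt{q_*})=o(1)$ with the class of a new observation.*

**Proof.** We may take $D$ to be an integer. Put $L=3D$. Lemmas 4 and 5 give (10) conditionally on the labels, and the Cauchy–Schwarz inequality removes the conditioning.

For (11), assume $Ef=0$. Let $\zeta(s)$ be the state in which only row 0 is pinned, at $s$. Since $\frac d{ds}\bar E_{\zeta(s)}f=\bar E_{\zeta(s)}\langle\nabla_0f,u\rangle$,

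$$
\bar E_*[S_0f]=\sqrt{\pi_0\pi_1}\int_J\bar E_{\zeta(s)}\langle\nabla_0f,u\rangle\,ds .
$$

By Lemma 5, the square of this is at most $Cq\int\|\nabla_0f\|_{\zeta(s)}^2\,\nu_0(ds)$. In the last integral, a derivative of $f$ of order $d\ge1$ in row 0 has weight $(\eta\tau)^{d-1}/(d-1)!\le C\tau^d/d!$. The integral is therefore at most $C\|f\|_*^2$. Apply Lemma 4 and average over the labels.

For the last assertion take $q=q_*$. □

The theorem also bounds error rates. Let $\rho\to0$, $pq_*^2\to\infty$ and $n\le(1-\varepsilon)n_*$. Let $\hat v$ be a polynomial slope of degree $o(pq_*^2)$ such that $E\|\hat v\|^4=O(1)$ and $1/\|\hat v\|=O_P(1)$. Applying (10) to $\hat v\otimes\hat v$ gives $m(\hat v)\to0$ in probability. By (5), $\mathrm{ER}\ge\min(\pi_0,\pi_1)-o_P(1)$, however the cut-off is chosen.

## 4. Comparison and discussion

We first place the two classical procedures on the same scale.

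**Proposition 1.** *Suppose that $\rho\to0$, $n/p\to\infty$ and $n\rho^2r^2/p\to a\in[0,\infty)$. The NDA slope and the LR slope both satisfy $m(\hat v)^2\to a/(1+a)$ in probability.*

**Proof.** Put $t_i=2\tilde y_i-1$ and $\hat c=n^{-1}\sum t_ix_i$. Then $u'\hat c=(1+o(1))\rho r+O_P(n^{-1/2})$, and the component of $\hat c$ orthogonal to $u$ is $N(0,I_{p-1}/n)$. Thus $m(\hat c)^2\to a/(1+a)$ and $\|\hat c\|$ is of exact order $\sqrt{p/n}$. The NDA slope is proportional to $\hat\Sigma^{-1}(\hat c-\bar t\bar x)$, which is $\hat c+o_P(\|\hat c\|)$ by (F1).

For LR, put $\tilde x_i=(1,x_i)$ and $\tilde c=(\bar t,\hat c)$, so that $\|\tilde c\|=O_P(\sqrt{p/n})$. Half the coefficient vector minimizes

$$
n^{-1}\sum_i\log\cosh(b'\tilde x_i)-b'\tilde c.
$$

We claim that the first term is $(1+o_P(1))\|b\|^2/2$, uniformly on $\|b\|\le2\|\tilde c\|$. The upper bound follows from $\log\cosh z\le z^2/2$ and (F1). For the lower bound, fix $K$ and use

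$$
\log\cosh(\|b\|z)\ge(1-o_P(1))\|b\|^2\min(z^2,K^2)/2.
$$

By (F2), the sample means of $\min\{(w'\tilde x_i)^2,K^2\}$ are consistent uniformly over unit vectors $w$. Their expectations tend uniformly to one as $K\to\infty$. This proves the claim. By convexity, the minimizer is $\tilde c+o_P(\|\tilde c\|)$. □

Under heavy noise, then, LR and NDA estimate the direction equally well, which agrees with the trend reported in [4]. Both are uninformative when $p\ll n\ll p/\vartheta^2$. The ratio of $n_*$ to the sample size they require is of order $q_*$ and tends to zero.

The next result shows that the barrier at $n_*$ is computational. Davis et al. [8] proved a related statement for balanced, well-separated mixtures.

**Proposition 2.** *If $\rho\to0$, $n/p\to\infty$ and $n\rho^2\to\infty$, a rule based on exhaustive search has $\mathrm{ER}-\mathrm{ER}^*=O_P(p/n)$.*

**Proof.** On the main block, choose $v$ to maximize, up to $1/n$, the Kolmogorov distance between $\Phi$ and the empirical law of the standardized scores. By (F1) and (F2), this distance converges uniformly in $v$ to its population value. That value is continuous in $(m(v),r,\pi_1)$, zero at $m=0$ and positive at $m=1$. By compactness, $|m(v)|\ge c$ with probability tending to one. Now apply Steps 3 and 4 to this single vector. Their analysis used only this bound, $n/p\to\infty$ and $n\rho^2\to\infty$. □

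For fixed priors and $\Delta$, the sample size scales are as follows.

| Method | Unequal priors | Equal priors |
|---|---|---|
| NDA or LR | $p/\vartheta^2$ | $p/\vartheta^2$ |
| IDA, and the low-degree lower bound | $p/\vartheta$ | $p/\vartheta^{4/3}$ |
| Exhaustive search (upper bound) | $p+\vartheta^{-2}$ | $p+\vartheta^{-2}$ |

Theorems 1 and 2 match whenever $pq_*^2\to\infty$. This means $\vartheta\gg p^{-1/2}$ for unequal priors and $\vartheta\gg p^{-3/4}$ for equal priors. At these boundaries $n_*$ has order $p^{3/2}$ and $p^2$, the sizes at which efficient moment methods find a non-Gaussian direction without labels [8,24]. The degree excluded by Theorem 2 is a power of $p$ as soon as $\vartheta$ exceeds the boundary by a power of $p$. It is nearly linear in $p$ when $\vartheta\to0$ slowly.

For example, take equal priors and $\vartheta=p^{-1/2}$. NDA, LR and the known efficient clustering methods each need of order $p^2$ observations. IDA needs of order $p^{5/3}$, and polynomials of degree up to a constant times $p^{1/3}$ cannot improve even its leading constant.

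Theorem 2 is an unconditional statement about polynomials. It is the customary evidence of computational hardness, but it is not a lower bound for every polynomial-time algorithm, and there are other problems on which the low-degree prediction fails [25]. IDA itself uses matrix inversion and selection, so it is not literally a polynomial. It also matters that $\Sigma$ is unknown, since otherwise the second moments of $X$ would reveal the direction.

## 5. Summary

We have determined the sample size at which efficient normal discrimination becomes possible under heavy CCC-Noise, with necessity proved for low-degree polynomials. The threshold is (6). Its exponent in the label quality is $1$ for unequal priors and $4/3$ for equal priors, against $2$ for NDA and LR. Above the threshold, repeated least squares fits to recoded labels recover the clean-label order of excess error without knowledge of the noise rates. The choice between NDA and LR therefore matters little in this regime, while using the skewness and kurtosis of the discriminant score changes the order of the sample size.

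## Appendix A. Proof of Lemma 2

For vectors in $\mathbb R^N$ use the inner product $\langle a,b\rangle=N^{-1}\sum a_ib_i$ and its norm. Write $a=O_*(\delta)$ if $(N^{-1}\sum|a_i|^j)^{1/j}=O_P(\delta)$ for every fixed $j$, and define $o_*(\delta)$ likewise. By Hölder's inequality these orders multiply under entrywise products.

By Lemma 1,

$$
\alpha\to\infty,\qquad\alpha\rho^2\asymp q_*\to0,\qquad N^{-1/2}=o(\rho).
$$

For fixed $t\ge1$ we have $q_t\asymp q_*$ and $F(q_t)\asymp\rho^2$, because $F(Kq)\le K^3F(q)$ for $K\ge1$. Let $\beta_1,\beta_2,\beta_3$ be the coefficients of $\hat T,\mathrm{He}_2,\mathrm{He}_3$ in $g_t$. Then $\beta_1^2+2\beta_2^2+6\beta_3^2=1$. For fixed $t\ge1$, $|\beta_2|+|\beta_3|$ is bounded away from zero.

*Revealing the projection.* We use Bolthausen's conditioning method [26], in its form for rotationally invariant matrices [22]. Let $\hat Z$ be the standardized vector of true scores. The coordinates of $X$ orthogonal to $u$ are standard normal and independent of $(Z,T)$. Hence $H\mathbf 1=0$ and $H\hat Z=\hat Z$, and given $(Z,T)$ the restriction of $H$ to $\{\mathbf 1,\hat Z\}^\perp$ is a uniformly random projection of rank $p-1$.

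Let $\mathcal V_t$ be spanned by the orthonormal vectors $\mathbf 1,\hat Z$ and $e_s,w_s$ for $s<t$, which are defined recursively. Write the residual of $g_t$ off $\mathcal V_t$ as $a_te_t$, with $a_t\ge0$ and $\|e_t\|=1$. Define $b_t$ and the unit vector $w_t\perp e_t$ by the first of the equations

$$
He_t=b_te_t+\sqrt{b_t(1-b_t)}\,w_t,\qquad Hw_t=\sqrt{b_t(1-b_t)}\,e_t+(1-b_t)w_t .
$$

The second follows from $H^2=H$.

Each $\mathcal V_t$ is invariant under $H$. The vector $g_t$ is determined by $Z$, $T$ and the action of $H$ on $\mathcal V_t$. Given these, rotational invariance shows that $H$ on $\mathcal V_t^\perp$ is a uniform projection of rank $p-1-t$. Thus $b_t$ has a beta distribution and equals $\alpha^{-1}(1+O_P(p^{-1/2}))$. Also $w_t$ is the normalized projection onto $(\mathcal V_t+\mathbb Re_t)^\perp$ of a standard normal vector $W_t$ independent of the past.

Put $\Lambda=\sqrt\alpha\,(H-\alpha^{-1}I)$. Then

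$$
\begin{gathered}
\Lambda\hat Z=(1+o(1))\sqrt\alpha\,\hat Z,\qquad\Lambda e_s=O_P(N^{-1/2})e_s+(1+o_P(1))w_s,\\
\Lambda w_s=O_P(1)e_s+O_P(\sqrt\alpha)w_s .
\end{gathered}\tag{12}
$$

*Induction.* We show for each fixed $t\ge1$ that $e_s=O_*(1)$ and $w_s=W_s+O_*(N^{-1/2})$ for $s<t$, and that

$$
y_t=mZ+\sum_{s<t}c_sW_s+o_*(\rho).\tag{13}
$$

Here the coefficients are random, with

$$
m^2+\sum_sc_s^2=1,\qquad m=(1+o_P(1))\sqrt{q_t},\qquad1/c_{t-1}=O_P(1).
$$

We first deduce from these statements that $g_t=O_*(1)$ and

$$
\begin{gathered}
\|g_t\|=1+o_P(1),\qquad\langle g_t,\hat Z\rangle=(1+o_P(1))\sqrt{F(q_t)},\\
\langle g_t,w_s\rangle=o_P(\rho)\ \ (s<t),\qquad1/a_t=O_P(1).
\end{gathered}\tag{14}
$$

For $t=0$ these hold directly, since $g_0=\hat T$.

For $t\ge1$, the rows of $(Z,T,W_0,\dots,W_{t-1})$ are independent and identically distributed. The sample mean of each fixed monomial in them is within $O_P(N^{-1/2})=o_P(\rho)$ of its expectation. The same is therefore true for polynomials of fixed degree with bounded random coefficients, the expectation being taken with the coefficients held fixed. The centering and standardization in (7), and the remainder in (13), change the inner products with $\hat Z$ and $w_s$ by $o_P(\rho)$.

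For $y=mZ+\sum c_sW_s$ and $j=2,3$,

$$
E[Z\,\mathrm{He}_j(y)]=\kappa_{j+1}m^j,\qquad E[W_s\mathrm{He}_j(y)]=c_sE[\mathrm{He}_j'(y)]=0 .
$$

The last equality uses only $Ey=0$ and $Ey^2=1$. As $E[TW_s]=0$, the third statement of (14) follows. The second follows from

$$
\langle g_t,\hat Z\rangle=\beta_1\rho r+\beta_2\kappa_3m^2+\beta_3\kappa_4m^3+o_P(\rho).\tag{15}
$$

Since $m\to0$, the vectors $\hat T,\mathrm{He}_2(y_t),\mathrm{He}_3(y_t)$ are asymptotically centered and orthogonal, with squared norms $1,2,6$. This gives the first statement.

For the fourth, choose $j\in\{2,3\}$ with $|\beta_j|$ bounded below, and put $\chi=\mathrm{He}_j(W_{t-1})$. Every basis vector of $\mathcal V_t$ other than $w_{t-1}$ was determined before $W_{t-1}$, so its inner product with $\chi$ is $o_P(1)$. The same holds for $w_{t-1}$, by orthogonality of Hermite polynomials. On the other hand,

$$
\langle g_t,\chi\rangle=j!\,\beta_jc_{t-1}^j+o_P(1).
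$$

As $\|\chi\|=O_P(1)$, it follows that $1/a_t=O_P(1)$.

We now pass from (14) to step $t+1$. The bound on $1/a_t$ gives $e_t=O_*(1)$. The inner products of $W_t$ with $e_t$ and with the basis of $\mathcal V_t$ are $O_P(N^{-1/2})$, so $w_t=W_t+O_*(N^{-1/2})$. Expand $g_t$ in the orthonormal basis and apply (12). Since $\sqrt\alpha\,\rho\to0$,

$$
\Lambda g_t=(1+o_P(1))\sqrt{q_{t+1}}\,\hat Z+\sum_{s\le t}\big(\langle g_t,e_s\rangle+o_P(1)\big)w_s+\sum_{s\le t}o_P(\rho)\,e_s .
$$

By (14), $\sum_s\langle g_t,e_s\rangle^2\to1$, and $\langle g_t,e_t\rangle=a_t$. Hence $\|\Lambda g_t\|\to1$, and normalizing gives (13) for $t+1$.

*The slope.* We have $Hg_t=\alpha^{-1/2}\Lambda g_t+\alpha^{-1}g_t$. Consequently

$$
v_t'\hat\Sigma v_t=\|Hg_t\|^2=\frac{1+o_P(1)}{\alpha},\qquad u'\hat\Sigma v_t=(1+o_P(1))\sqrt{F(q_t)} .
$$

By (F1), $m(v_t)\ge(1+o_P(1))\sqrt{q_{t+1}}-C\alpha^{-1/2}$. Lemma 1 gives $\alpha^{-1}\le Cq_*$, which proves the bound.

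Finally, the perturbed parameters change each $\beta_j$ by $o(1)$. In (15) each $\beta_j$ multiplies a quantity that is $O_P(\rho)$, so (14) and the rest of the proof are unaffected. □

## Appendix B. Proof of Lemma 4

Fix $u$ and consider a real polynomial $g$ of a single row. Its Hermite expansion under $N(su,\Gamma_u^2)$ gives

$$
\mathrm{Var}_{u,s}\,g=\sum_{d\ge1}\frac1{d!}\big\|\Gamma_u^{\otimes d}E_{u,s}\nabla^dg\big\|^2 .
$$

The law of total variance gives $\int\mathrm{Var}_{u,s}\,g\;\varpi_i(ds)\le\mathrm{Var}_{u,*}\,g$. The density bound gives $\mathrm{Var}_{u,s}\,g\le C_1\mathrm{Var}_{u,*}\,g$ for $s\in J$. By the choice of $\nu_i$,

$$
(E_{u,*}g)^2+\int\mathrm{Var}_{u,s}\,g\;\nu_i(ds)\le E_{u,*}g^2 .
$$

So the linear map from $g$ to its mean and these derivative tensors is a contraction between Hilbert spaces. A tensor product of such contractions is a contraction. Taking the product over the rows, and summing over the coordinates of $f$, yields

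$$
\int\tau^{-|\mathbf d|}\big\|\Gamma_u^{\otimes|\mathbf d|}E_{u,\xi}\nabla^{\mathbf d}f\big\|^2\prod_id\omega_i\le E_{u,*}\|f\|^2,\tag{16}
$$

where $|\mathbf d|=\sum d_i$ and $\Gamma_u$ acts on the derivative indices.

We now average over $u$. This corresponds to the use of Jensen's inequality in [14], but the dependence of $\Gamma_u$ on $u$ has to be removed. For independent uniform $u,\tilde u$ and $1\le j\le L$,

$$
\big\|E(uu')^{\otimes j}\big\|_{\rm op}^2\le E(u'\tilde u)^{2j}\le(2j-1)!!\,p^{-j}\le(L/p)^j .
$$

Since $\Gamma_u^{-2}=I+r^2(1-r^2)^{-1}uu'$, expanding the tensor power gives $\|E(\Gamma_u^{-2})^{\otimes k}\|_{\rm op}\le\tau^{-k}$ for $k\le L$. For a random tensor $B_u$ with mean $\bar B$, the Cauchy–Schwarz inequality then gives

$$
\|\bar B\|^2=E\big\langle(\Gamma_u^{-1})^{\otimes k}\bar B,\ \Gamma_u^{\otimes k}B_u\big\rangle\le\tau^{-k/2}\|\bar B\|\,\big(E\|\Gamma_u^{\otimes k}B_u\|^2\big)^{1/2}.
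$$

Apply this with $B_u=E_{u,\xi}\nabla^{\mathbf d}f$ and $k=|\mathbf d|$, and compare (8) with the average of (16). □

## Appendix C. Proof of Lemma 5

We use induction on $\deg f$ and, for a given degree, on $\ell$, treating all states at once. The zero polynomial is trivial. So is $\ell=0$, because the term $\mathbf d=0$ of (8) is $|\bar E_\zeta f|^2$.

Let $\ell\ge1$. We may assume that the values of $f$ are symmetric tensors, since symmetrizing does not increase (8). Let $\mathrm{tr}f$ be the contraction of two indices of $f$. Let $\mathrm{div}_if$ be the contraction of $\nabla_i$ with the first index of $f$.

*Step 1: integration by parts.* For a real polynomial $g$, the expectation $E_{u,\zeta}g$ is a polynomial in $u$ near the unit sphere. Differentiating the normal moment generating function gives

$$
\nabla_uE_{u,\zeta}\,g=\sum_iE_{u,\zeta}\big[(M_i-r^2u\cdot\nabla_i)\nabla_ig\big].
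$$

For a smooth vector field $V$ and uniform $u$, the divergence theorem on the sphere gives

$$
(p-1)E[u\cdot V]=E\big[\mathrm{div}\,V-u\cdot(u\cdot\nabla_u)V\big].
$$

Take $V(u)$ to be $E_{u,\zeta}f$ with $\ell-1$ of its indices contracted against $u$. For $h$ of order $k$, write

$$
A_i(h)=\bar E_\zeta\big[(M_i-r^2u\cdot\nabla_i)\langle h,u^{\otimes k}\rangle\big].
$$

We obtain

$$
(p+\ell-2)\,\bar E_\zeta\langle f,u^{\otimes\ell}\rangle=(\ell-1)\bar E_\zeta\langle\mathrm{tr}f,u^{\otimes(\ell-2)}\rangle+\sum_iA_i(\mathrm{div}_if)-\sum_iA_i(\nabla_if).\tag{17}
$$

The trace term is absent when $\ell=1$.

*Step 2: norms of the derived polynomials.* Let $B$ be a tensor with indices $0,1,\dots,k$ and possibly others. Let $U_aB$ be the contraction of index $0$ with index $a$. Then

$$
\sum_{a=1}^k\|U_aB\|^2\le(p+k-1)\|B\|^2.\tag{18}
$$

Indeed $U_aU_a^*=pI$, while $U_aU_b^*$ only relabels indices when $a\ne b$. The block matrix $(U_aU_b^*)$ thus has norm at most $p+k-1$. This inequality is familiar from the theory of quantum cloning [27]. By the symmetry of $f$ it gives

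$$
(\ell-1)\|\mathrm{tr}f\|_\zeta\le\sqrt{L(p+L)}\,\|f\|_\zeta.\tag{19}
$$

For a pinned row put $|h|_i^2=\eta\|h\|_\zeta^2$. For a free row, define $|h|_i^2$ by (8), with $\omega_i$ replaced by the measure equal to $(\tau^d/d!)\nu_i$ on $\{d\}\times J$ for every $d\ge0$. In both cases, the weight given to a derivative of order $d_i-1$ is $d_i/\tau$ times the weight that $\omega_i$ gives to order $d_i$. Since $|\mathbf d|\le L$ in every nonzero term,

$$
\sum_i|\nabla_if|_i^2\le\frac L\tau\|f\|_\zeta^2,\qquad\sum_i|\mathrm{div}_if|_i^2\le\frac{p+L}\tau\|f\|_\zeta^2.\tag{20}
$$

For the second bound, apply (18) to $\bar E_\xi\nabla^{\mathbf d}f$. The factor $d_i$ counts the derivative indices that belong to row $i$.

*Step 3: free rows.* Let $h_i$ stand for either $\mathrm{div}_if$ or $\nabla_if$, and let $k=\ell\mp1$ be its order. Fix a free row $i$, and let $\zeta(s)$ be $\zeta$ with this row pinned at $s$. The function $\varphi(s)=\bar E_{\zeta(s)}\langle h_i,u^{\otimes k}\rangle$ is a polynomial, and

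$$
A_i(h_i)=\int(s\varphi-r^2\varphi')\,d\varpi_i,\qquad\varphi^{(j)}(s)=\bar E_{\zeta(s)}\langle\nabla_i^jh_i,u^{\otimes(k+j)}\rangle .
$$

Passing from $f$ to $\nabla_i^jh_i$ lowers the degree by at least $j+1$ and raises the order by at most $j+1$. One more row is pinned. The induction hypothesis therefore applies, and

$$
|\varphi^{(j)}(s)|\le q^{(k+j)/2}\|\nabla_i^jh_i\|_{\zeta(s)}.\tag{21}
$$

Let $k_{i0},\ k_{i1}+r^2,\ k_{i2},\ k_{i3}$ be the first four cumulants of $\varpi_i$. There is a function $R_i$ on $J$, with $|R_i|\le C$, such that for every polynomial $\varphi$

$$
\int(s\varphi-r^2\varphi')\,d\varpi_i=\sum_{j=0}^3\frac{k_{ij}}{j!}\int\varphi^{(j)}d\varpi_i+\int_JR_i\,\varphi^{(4)}ds.\tag{22}
$$

For cubic $\varphi$ this is the usual recursion between moments and cumulants. The general case follows from Taylor's formula at $s_0$ with integral remainder.

By (2),

$$
k_{i0}^2\le(1+C\rho)\rho^2r^2,\qquad k_{i1}=O(\rho),\qquad k_{i2}=\kappa_3+O(\rho),\qquad k_{i3}=\kappa_4+O(\rho).
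$$

Also $\rho^2+q^3\le CF(q)$, and $\tau\to1$ as $c\to0$. For any constant $C_\eta$ depending on $\eta$, and $c$ small enough in terms of it, we therefore have

$$
\tau^{-4}\Big\{\frac1{1-\eta}\sum_{j=0}^3\frac{k_{ij}^2q^j}{j!}+C_\eta q^4\Big\}\le(1+C\eta)F(q).\tag{23}
$$

Here and below, the constant in $1+C\eta$ is absolute.

Insert (21) in (22), and apply the Cauchy–Schwarz inequality in $(j,s)$ with respect to the weights $(\tau^j/j!)\nu_i(ds)$. We have $\int(d\varpi_i/d\nu_i)^2d\nu_i=(1-\eta)^{-1}$, and $R_i\,ds$ has a bounded density with respect to $\nu_i$. One factor is thus bounded by (23), and

$$
A_i(h_i)^2\le q^k(1+C\eta)F(q)\sum_{j=0}^4\frac{\tau^j}{j!}\int\|\nabla_i^jh_i\|_{\zeta(s)}^2\,\nu_i(ds).
$$

In the last sum, a derivative of $h_i$ of total order $d$ in row $i$ receives the weight

$$
\sum_{j\le\min(4,d)}\frac{\tau^j}{j!}\frac{(\eta\tau)^{d-j}}{(d-j)!}\le\frac{\tau^d}{d!}\sum_{b\ge0}\binom{b+4}4\eta^b=\frac{\tau^d}{d!}(1-\eta)^{-5}.
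$$

After enlarging $C$, we conclude that

$$
A_i(h_i)^2\le q^k(1+C\eta)F(q)\,|h_i|_i^2\qquad\text{for every free row.}\tag{24}
$$

*Step 4: pinned rows.* Put $I=I(\zeta)$. The induction hypothesis gives

$$
\Big|\sum_{i\in I}A_i(h_i)\Big|\le Cq^{k/2}\sum_{i\in I}\|h_i\|_\zeta+q^{(k+1)/2}\Big\|\sum_{i\in I}\nabla_ih_i\Big\|_\zeta .
$$

In each nonzero term of the last norm, $\sum_{i\in I}(d_i+1)\le\deg f+|I|\le L$. Therefore

$$
\Big\|\sum_{i\in I}\bar E_\xi\nabla^{\mathbf d}\nabla_ih_i\Big\|^2\le L\sum_{i\in I}\frac{\|\bar E_\xi\nabla^{\mathbf d}\nabla_ih_i\|^2}{d_i+1}.
$$

For a pinned row, the weight of order $d_i$ divided by $d_i+1$ equals the weight of order $d_i+1$ divided by $\eta\tau$. Integrating gives

$$
\Big\|\sum_{i\in I}\nabla_ih_i\Big\|_\zeta^2\le\frac{L}{\eta\tau}\sum_{i\in I}\|h_i\|_\zeta^2.
$$

Since $|I|\le L$,

$$
\Big|\sum_{i\in I}A_i(h_i)\Big|^2\le C_\eta L\,q^k\sum_{i\in I}|h_i|_i^2.\tag{25}
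$$

*Step 5: conclusion.* By (24), (25) and the Cauchy–Schwarz inequality,

$$
\Big|\sum_iA_i(h_i)\Big|^2\le q^k\,\Theta\sum_i|h_i|_i^2,\qquad\Theta=(1+C\eta)(n+1)F(q)+C_\eta L.\tag{26}
$$

We have $nF(q)\le(1-\varepsilon)pq$, $F(q)\le C$ and $1\le L\le cpq$. Choosing first $\eta$ and then $c$ small gives $\Theta\le(1-\varepsilon/2)pq$.

Bound the trace term of (17) by the induction hypothesis and (19), and the two sums by (26) and (20). This gives

$$
(p-1)\big|\bar E_\zeta\langle f,u^{\otimes\ell}\rangle\big|\le q^{\ell/2}\|f\|_\zeta\left\{\frac{\sqrt{L(p+L)}}q+\sqrt{\frac{\Theta(p+L)}{\tau q}}+\sqrt{\frac{\Theta Lq}\tau}\right\}.
$$

Since $L\le cpq^2$, the expression in braces is at most

$$
p\Big\{\sqrt{c(1+c)}+\sqrt{(1-\varepsilon/2)(1+c)/\tau}+\sqrt{c/\tau}\Big\}.
$$

As $c\to0$, the factor multiplying $p$ tends to $\sqrt{1-\varepsilon/2}<1$, while $p\ge1/c$. For small $c$ the bound is therefore at most $p-1$. This proves (9). □
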